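\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\non}{n_{\mathrm{on}}}
\newcommand{\noff}{n_{\mathrm{off}}}
\newcommand{\Don}{\mathcal D_{\mathrm{on}}}
\newcommand{\Doff}{\mathcal D_{\mathrm{off}}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eref}{\varepsilon_{\mathrm{ref}}}
\newcommand{\eBE}{\varepsilon_{\mathrm{BE}}}
\newcommand{\eN}{\varepsilon_{\mathrm N}}
\newcommand{\eapp}{\varepsilon_{\mathrm{approx}}}
\newcommand{\Cocc}{C_{\mathrm{occ}}}
\newcommand{\CTV}{C_{\mathrm{TV}}}
\newcommand{\cb}{c_{\mathrm{bin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
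\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Rates for Error-Guided Bellman Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider correcting a given value predictor with $\non$ on-policy observations and $\noff\gg\non$ off-policy transitions. For error-guided Bellman calibration, \citet{M} proved an error bound of order $\non^{-\beta/(2\beta+k)}+(\log\noff/\noff)^{1/4}$, plus an inherent Bellman error under temporal-difference (TD) training. We improve both rates. First, we show that using $B$ bins need only cost $B/\noff$ rather than $\sqrt{B/\noff}$, without Bellman completeness or a model of the state density ratio. Under the hypotheses of the TD bound, with quantile bins and accurate importance weights, the off-policy term becomes $\noff^{-1/3}$. For an $\alpha$-smooth calibrator it becomes $\noff^{-\alpha/(2\alpha+1)}$. These rates are optimal, and the remaining terms are unavoidable, including their powers of the horizon. Second, suppose that the $k$-dimensional summary of the state belongs to a known finite family $\Phi$ and has a density bounded below. With Monte Carlo returns we then obtain error of order $(\log\noff/\noff)^{\beta/(2\beta+k)}+\sqrt{\log|\Phi|/\non}$, with no condition on the dynamics. This moves the nonparametric rate from the small sample to the large one and is optimal up to the logarithm.
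\end{abstract}

\section{Introduction}

A value predictor trained on logged data is often biased for the policy one wants to deploy. In the semi-offline regime, two resources are available to repair it: a short run of the target policy and a long log of another policy. We ask how accurate the repair can be as a function of the two sample sizes.

Bellman calibration \citep{BC} sorts states into bins and enforces the Bellman equation on average in each bin. Error-Guided Bellman Calibration (GBC), due to \citet{M}, forms the bins from a model $\hat e$ of the prediction error, learned from the on-policy sample. Let $H=1/(1-\gamma)$ be the horizon. Suppose that $\hat e$ converges at the rate for $\beta$-smooth regression in $k$ dimensions, and that the best correction along $\hat e$ has bounded variation. Under coverage conditions, the main result of that paper \citep[Theorem~14]{M} gives, for TD training of $\hat e$, an error of order
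\begin{equation}\label{eq:old}
H^2\non^{-\beta/(2\beta+k)}+H^3\eBE+H(\log\noff/\noff)^{1/4}.
\end{equation}
Here $\eBE$ is an inherent Bellman error. For Monte Carlo (MC) training, the middle term and one factor of $H$ in the first term disappear.

Two features limit this bound. The off-policy term comes from estimating one parameter per bin, which forces the bins to be coarse. Fitting a smoother correction is not an immediate remedy, because off-policy Bellman iteration over such classes can diverge. In addition, the $k$-dimensional regression is paid for entirely by the small sample.

We make three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{Off-policy rate.} We prove an oracle inequality in which the number of bins enters only at second order (Theorem~\ref{thm:oracle}). It replaces the last rate in Eq.~\eqref{eq:old} by the regression rate of the calibrator, which ranges from $\noff^{-1/3}$ toward $\noff^{-1/2}$ (Theorem~\ref{thm:main}). With known weights, a convex procedure attains these rates up to logarithms (Proposition~\ref{prop:convex}).
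\item \textbf{Optimality.} No estimator improves these rates or the first two terms of Eq.~\eqref{eq:old}, given only the accuracy of $\hat e$ (Theorem~\ref{thm:lower}).
\item \textbf{On-policy rate.} If candidate summaries of the state are available, the on-policy sample is needed only to choose among them. Its rate then becomes parametric, and we give a matching lower bound in both sample sizes (Theorems~\ref{thm:mc} and~\ref{thm:mclower}).
\end{itemize}

\paragraph{Related work.}
\citet{BC} obtain cube-root rates for the calibration error and for the loss relative to the uncalibrated predictor. Their value bound, like that of \citet{M}, pays $\sqrt{B/\noff}$ for the bins. Occupancy-weighted fitted $Q$-evaluation \citep{OW} attains regression rates given a good estimate of the state density ratio, which in substance covers stationary data. We place no structure on this ratio. \citet{CQ} obtain the rates of \citet{Stone} for a known state representation and a bounded transition density. Theorem~\ref{thm:mc} needs neither.

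Our first estimator combines penalized pairwise tests \citep{Birge}, split-sample instruments \citep{AK}, and soft thresholding \citep{DJ}. \citet{XJ} use pairwise tests for value functions, and \citet{IV} study nonparametric regression with many discrete instruments. \citet{XX} test Bellman residuals with empirical Bernstein bounds, given repeated samples at each state. The hidden labels in our lower bound are in the spirit of \citet{MPW} and \citet{Foster}. Theorem~\ref{thm:mc} combines the stability of averaging \citep{Gordon} with a Landau--Kolmogorov inequality.

\section{Setup}

\paragraph{MDP and data.}
We use the setting of \citet{M}. The target policy $\pi$ has transition operator $P_\pi$, Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, and value function $v_0$. The base predictor $\hat v$ has error $e=v_0-\hat v$. The sample $\Doff$ contains $n=\noff$ transitions $(S,A,R,S')$ with $S\sim\rho$ and $A\sim b(\cdot\mid S)$. The sample $\Don$ contains $\non$ observations collected under $\pi$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_{\rho,b}$ for the $L^2$ norm under the law of $(S,A)$.

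\paragraph{Error model and refinement.}
The error model $\hat e$ estimates $f^*=e$ under MC training and $f^*=(I-\gamma P_\pi)e$ under TD training. Put $\eta=\|\hat e-f^*\|_\rho$. Assumptions~8 and~9 of \citet{M} say that $f^*$ is within $\eapp$ of a $\beta$-H\"older function of a $k$-dimensional summary, and that $\hat e$ learns this function at the usual rate. Together they give $\eta=O(\non^{-\beta/(2\beta+k)})+\eapp$ with probability $1-\delta$.

The best calibrator is $\theta_e(x)=\E_\rho[e\mid\hat e=x]$, and the refinement error is $\eref=\|e-\theta_e\circ\hat e\|_\rho$. Let $\eBE=\sup_f\inf_g\|g-P_\pi f\|_\rho$, where $f$ and $g$ are functions of $\hat e$ and $\|f\|_\infty\le1$. Occupancy coverage means $(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^t\le\Cocc\,\rho$. Propositions~4 and~7 of \citet{M} state that
\begin{equation}\label{eq:ref}
\eref\le\eta\quad\text{(MC)},\qquad
\eref\le\sqrt{\Cocc}\,\big(H\eta+\gamma H^2\eBE\|\hat e\|_\infty\big)\quad\text{(TD)}.
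\end{equation}
We also use $C_P=1+\gamma\sup_h\|P_\pi h\|_\rho/\|h\|_\rho$. By Jensen's inequality, occupancy coverage gives $C_P\le1+\sqrt{H\Cocc}$, and a stationary $\rho$ gives $C_P\le2$.

\paragraph{Doubly robust target.}
Let $\hat w,\hat r,\hat P$ estimate $w=\pi/b$, $r$, and $P$. With $q_v=r+\gamma Pv$ and $\hat q_v=\hat r+\gamma\hat Pv$, set
\[
\widehat T(v)=\textstyle\sum_a\pi(a\mid S)\hat q_v(S,a)+\hat w(A\mid S)\,[R+\gamma v(S')-\hat q_v(S,A)].
\]
Its bias for $T_\pi v(S)$ is $\E[(w-\hat w)(\hat q_v-q_v)\mid S]$.

\paragraph{Bins.}
Intervals $I_1<\dots<I_B$, with $B\le n/2$, partition the range of $\hat e$. Let $\rho_j=\rho(\hat e\in I_j)$ and $p=\min_j\rho_j>0$. We identify $\mathbb R^B$ with the functions that are constant on each bin. Let $\Pi_B$ average over bins under $\rho$. On $\mathbb R^B$, the operator $\Pi_BP_\pi$ is a stochastic matrix $Q$. A correction $f\in\mathbb R^B$ has binned Bellman residual
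\begin{equation}\label{eq:res}
\Gamma(f)=\Pi_B[T_\pi(\hat v+f)-\hat v-f]=\Pi_B(I-\gamma P_\pi)(e-f)=(I-\gamma Q)(u-f),
\end{equation}
where $u$ is the unique zero of $\Gamma$. Thus $\hat v+u$ is the population limit of GBC.

\paragraph{Conditions.}
\begin{description}[itemsep=0pt]
\item[C1.] A known $M\ge1$ bounds $R,\hat r,w,\hat w,\hat v,\hat e,e,u$ in absolute value.
\item[C2.] The transitions in $\Doff$ are i.i.d.\ and independent of $\hat v,\hat e,\hat w,\hat r,\hat P$ and the bins.
\item[C3.] $\hat P$ is linear and $\|\hat Ph\|_\infty\le M\|h\|_\infty$.
\item[C4.] $\Pi_BP_\pi$ has a stationary distribution $\mu_B\le\kappa_B^2\rho$.
\end{description}
These are the conditions of \citet{M}, except that C1 bounds $e$ and $u$ in place of random iterates. The bounds on $e$ and $u$ follow from the others on replacing $M$ by $3MH$. By C2, we treat the fitted objects as fixed. Stationarity and the identity $(I-\gamma\Pi_BP_\pi)(e-u)=(I-\Pi_B)e$ give, for bounded $h$,
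\begin{equation}\label{eq:stab}
\|h\|_{\mu_B}\le H\|(I-\gamma\Pi_BP_\pi)h\|_{\mu_B},\qquad
\|e-u\|_{\mu_B}\le\kappa_BH\|(I-\Pi_B)e\|_\rho .
\end{equation}

\section{Calibration with Fine Bins}

\subsection{Algorithm}

Algorithm~\ref{alg} selects a correction from a finite dictionary $\F\subset[-M,M]^B$, equipped with code lengths $D$ such that $\sum_fe^{-D(f)}\le1$. For $f\in\F$ and $h\in\F-\F$, define
\[
\xi_f=\widehat T(\hat v+f)-\hat v(S)-f(S),\qquad Z_h=\widehat T(\hat v+h)-\widehat T(\hat v).
\]
Both are bounded by $U=18M^3$, and $\xi_{f'}-\xi_f=h(S)-Z_h$ when $h=f-f'$. If bin $j$ contains $n_j$ transitions, let $m_j=\lfloor n_j/2\rfloor$. Put
\[
\langle x,y\rangle_n=\frac1n\sum_jm_jx_jy_j,\qquad
\pen(f)=U\sqrt{\frac{2(D(f)+\log(10/\delta))}{n}},
\]
and let $\|\cdot\|_n$ be the associated seminorm. Empirical quantities are zero where $m_j=0$, and $0/0=0$.

\begin{algorithm}[h]
\caption{Calibration by thresholded comparisons}\label{alg}
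\begin{algorithmic}[1]
\State In each bin $j$, let the first $m_j$ transitions form fold 1 and the next $m_j$ form fold 2.
\For{each $h\in\F-\F$, using fold 1}
\State $\hat d_j\gets h_j-(\text{mean of }Z_h\text{ in bin }j)$, \quad $\hat s_j^2\gets\text{mean of }Z_h^2\text{ in bin }j$
\State $\tau_j\gets2\hat s_j\sqrt{\log(m_j)/m_j}$, \quad $\psi_j\gets\operatorname{sign}(\hat d_j)(|\hat d_j|-\tau_j)_+$, \quad $\bar\psi_h\gets\psi/\|\psi\|_n$
\EndFor
\State For each $f\in\F$, let $\widehat\Gamma(f)$ be the vector of bin means of $\xi_f$ on fold 2.
\State $\tilde f\gets\arg\min_{f\in\F}\big\{2\pen(f)+\max_{f'\in\F}\big[|\langle\bar\psi_{f-f'},\widehat\Gamma(f)\rangle_n|-\pen(f')\big]\big\}$
\State \Return $\tilde v=\hat v+\tilde f$
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with GBC}

GBC solves one noisy equation per bin. Algorithm~\ref{alg} uses the first fold to learn the direction in which the residuals of two candidates differ, and the second fold to evaluate one equation in that direction. The threshold discards bins in which the learned direction is mostly noise. Under $\mu_B$, the discarded signal is a small multiple of the distance between the two candidates, so it can be absorbed into the error being bounded. Like GBC, the algorithm uses neither $\mu_B$ nor $\kappa_B$.

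\section{Theory}

We begin with an oracle inequality, derive rates from it, and show that they are optimal. We then make further use of the low-dimensional structure. All proofs are in Appendices~\ref{app:proofs} and~\ref{app:aux}.

\subsection{Finite-Sample Oracle Inequality}

Let $s_j(h)^2=\E[Z_h^2\mid\hat e(S)\in I_j]$. The nuisance estimates enter through
\[
\eN=\max_{f\in\F}\|(\hat w-w)(\hat q_{\hat v+f}-q_{\hat v+f})\|_{\rho,b},\qquad
\chi=\max_{h\in\F-\F}\big\|\big(s(h)-\gamma\sqrt{MQh^2}\big)_+\big\|_\rho .
\]
If $\hat w=w$ and $\hat P\in\{0,P\}$, then $\E[Z_h^2\mid S]\le\gamma^2MP_\pi h^2(S)$. Hence a known behavior policy gives $\eN=\chi=0$ on taking $\hat P=0$. In general, Minkowski's inequality bounds $\chi$ by a constant depending on $M$ times $\|\hat w-w\|_{\rho,b}+\max_h\|(\hat P-P)h\|_{\rho,b}$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under C1--C4, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
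\[
\|\tilde v-v_0\|_{\mu_B}\le\kappa_BH\|(I-\Pi_B)e\|_\rho
+C\kappa_BH\Big[\min_{f\in\F}\big\{\|\Gamma(f)\|_\rho+\pen(f)\big\}+\Lambda+\eN\Big],
\]
where $C$ is an absolute constant and $\Lambda$ may be taken as follows.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item In all cases, $\Lambda=U\sqrt{(B/n)\log(n/B)}$.
\item If $np\ge768MH^2\log n$, then $\Lambda=U/(np)+\chi\sqrt{\log(n)/(np)}$.
\end{enumerate}
\end{theorem}

Take for $\F$ the grid of mesh $M\sqrt{B/n}$, with $D=\log|\F|$. Rounding $u$ shows that the minimum is $O(\sqrt{(B/n)\log(n/B)})$, so part~(a) recovers the refinement and statistical terms of \citet[Theorem~13]{M}. The improvement is part~(b). For quantile bins and known weights it gives $\Lambda=UB/n$, and the first-order statistical error is determined by the dictionary alone.

\subsection{Estimation Error Bounds along the Error Axis}

For $\alpha>0$, let $q=\lceil\alpha\rceil-1$. The norm $\|g\|_{C^\alpha}$ is the largest among the supremum norms of the derivatives of order at most $q$ and the $(\alpha-q)$-H\"older constants of those of order $q$.

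\begin{assumption}[Bins and calibrator]\label{ass:cal}
We have $1/(\cb B)\le\rho_j\le\cb/B$ for all $j$, and one of the following holds.
\begin{description}[itemsep=0pt]
\item[(V)] $\theta_e$ has total variation at most $\CTV$, and $B\asymp n^{2/3}$. In this case put $\alpha=1$.
\item[(H)] The bins have length at most $\cb/B$ and partition an interval on which $\|\theta_e\|_{C^\alpha}\le M$, for some $\alpha\ge1$, and $B\asymp n^{1/2}$.
\end{description}
\end{assumption}

Case (V) is the regularity hypothesis of \citet{M}, and quantile bins satisfy the condition on $\rho_j$ with $\cb=1$. In case (V), let $\Theta=\{\theta\in[-M,M]^B:\sum_j|\theta_{j+1}-\theta_j|\le\CTV\}$. In case (H), fix $x_j\in I_j$ and let $\Theta=\{(g(x_j))_j:\|g\|_{C^\alpha}\le M\}$. Write $\|x\|_2^2=B^{-1}\sum_jx_j^2$.

\begin{theorem}[Estimation error bound]\label{thm:main}
Assume C1--C4, Assumption~\ref{ass:cal}, and $C_P<\infty$. Let $\F\subset\Theta$ be a smallest $n^{-\alpha/(2\alpha+1)}$-net in $\|\cdot\|_2$, with $D=\log|\F|$. If $n/B\ge768\cb MH^2\log n$, then with probability at least $1-\delta$,
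\[
\|\tilde v-v_0\|_{\mu_B}\le C\kappa_BH\,(C_P\,\eref+\eN)
+C'\kappa_BH\Big[C_P\,n^{-\frac{\alpha}{2\alpha+1}}+\sqrt{\tfrac{\log(2/\delta)}{n}}+\chi\sqrt{\tfrac{B\log n}{n}}\Big].
\]
Here $C$ is absolute, and $C'$ depends only on $M$ and the constants in Assumption~\ref{ass:cal}.
\end{theorem}

For TD training, $C_P<\infty$ is not a new hypothesis, since it follows from occupancy coverage. As in the derivation of Eq.~\eqref{eq:old}, suppose that the coverage coefficients are bounded and $\eapp=0$. Suppose also that the terms in $\eN$ and $\chi$ are $O(n^{-\alpha/(2\alpha+1)})$, as holds when $b$ is known. Then Eq.~\eqref{eq:ref} gives, with probability at least $1-2\delta$,
\begin{equation}\label{eq:new}
\|\tilde v-v_0\|_{\mu_B}=O\Big(C_P\Big[H^2\non^{-\beta/(2\beta+k)}+H^3\eBE+H\noff^{-\alpha/(2\alpha+1)}\Big]\Big).
\end{equation}
The last exponent is $1/3$ in case (V) and approaches $1/2$ in case (H), against $1/4$ in Eq.~\eqref{eq:old}. The price is the factor $C_P$. Joining the net with the grid adds only $\log2$ to the code lengths, so with known weights a single run attains the better of the old and new bounds for the same bins, up to constants.

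The net is exponentially large. With known weights, its enumeration can be avoided.

\begin{proposition}[A convex procedure]\label{prop:convex}
Assume the conditions of Theorem~\ref{thm:main} and that $b$ is known. There is an estimator that solves two linear systems, one linear program, and one least-squares problem over the convex set $\Theta$, and that satisfies
\[
\|\tilde v-v_0\|_{\mu_B}=O\big(\eref+n^{-\alpha/(2\alpha+1)}\log^2n\big)
\]
with probability $1-O(1/n)$. The constants may also depend on $\gamma,\kappa_B,C_P$. In case \textup{(V)} it runs in polynomial time.
\end{proposition}

\subsection{Lower Bounds}

Each term of Eq.~\eqref{eq:new} is necessary. The next result has a single action, so the weights are known and $n$ may count the transitions of both samples.

\begin{theorem}[Lower bounds, TD]\label{thm:lower}
Let $\gamma\ge1/2$, $n\ge1$, and let $B$ be even. Consider problems with one action, $\hat v=0$, $|R|\le3$, $|\hat e|\le2$, $B$ bins of equal mass and length, $\kappa_B^2\le6$, $\Cocc\le8$, and $C_P\le4$. Let $\tilde v$ be any estimator based on $\hat e$, the bins, and $n$ i.i.d.\ transitions.
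\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Let $\eta,\varepsilon\ge0$ satisfy $H\eta+H^2\varepsilon\le1/6$. On some such problem with $\|\hat e-f^*\|_\rho\le\eta$, $\eBE\le\varepsilon$, and $\CTV\le4H$, we have $\|\tilde v-v_0\|_{\mu_B}\ge(H^2\eta+H^3\varepsilon)/72$ with probability at least $1/3$.
\item Let $\alpha\ge1$. On some such problem with $\hat e=f^*$, $\eBE=0$, $\CTV\le3$, and $\|\theta_e\|_{C^\alpha}\le3$, we have $\|\tilde v-v_0\|_{\mu_B}\ge c_\alpha n^{-\alpha/(2\alpha+1)}$ with probability at least $1/16$, where $c_\alpha>0$.
\end{enumerate}
\end{theorem}

Part (i) holds for every $n$. No sample size removes the inherent Bellman error uniformly over this class, and the powers $H^2$ and $H^3$ are exact.

\subsection{Estimation Error Bounds under Low-Dimensional Structure}\label{sec:mc}

For MC training, C4 already gives $\|\hat v+\hat e-v_0\|_{\mu_B}\le\kappa_B\eta$ without any calibration. The real question is whether off-policy data can improve on the rate $\non^{-\beta/(2\beta+k)}$. They can, if we calibrate along the summary itself.

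\begin{assumption}[A family of summaries]\label{ass:phi}
A known finite family $\Phi$ of maps $\mathcal S\to[0,1]^k$ contains a map $\phi$ such that $\|e-g\circ\phi\|_\infty\le\eapp$ for some $g$ with $\|g\|_{C^\beta}\le M$. The law of $\phi(S)$ under $\rho$ is at least $c_0>0$ times Lebesgue measure.
\end{assumption}

For example, $\log|\Phi|\le k\log d$ when the summary consists of $k$ unknown coordinates out of $d$. Let $\Don$ consist of i.i.d.\ pairs $(S,G)$, where $S$ has an arbitrary law $\nu$ and $G$ is the discounted return from $S$ under $\pi$. With $\beta_1=\min(\beta,1)$ and the constant $c_1$ of Lemma~\ref{lem:osc}, put
\[
a=\big(H^{2+k/\beta_1}\log(2n/\delta)/n\big)^{1/(2\beta+k)},\qquad J=\lceil(2c_1H)^{1/\beta_1}/a\rceil .
\]
Divide $[0,1]^k$ into $J^k$ equal cubes. For $\varphi\in\Phi$ and a cube $\mathsf C$, let $\widehat\E_{\varphi,\mathsf C}$ average over the transitions of $\Doff$ with $\varphi(S)\in\mathsf C$, using weights proportional to $w(A\mid S)$. Writing $v_{\varphi,g}=\hat v+g\circ\varphi$, compute
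\begin{equation}\label{eq:cheb}
\hat g_\varphi\in\arg\min_{\|g\|_{C^\beta}\le M}\ \max_{\mathsf C}\big|\widehat\E_{\varphi,\mathsf C}[R+\gamma v_{\varphi,g}(S')-v_{\varphi,g}(S)]\big|.
\end{equation}
Let $\tilde v$ be the candidate $v_{\varphi,\hat g_\varphi}$ with the least squared error on $\Don$.

\begin{theorem}[Estimation error bound under low-dimensional structure, MC]\label{thm:mc}
Suppose that Assumption~\ref{ass:phi} holds, $b$ is known, $M$ bounds $|R|,w,|\hat v|,|e|$, and the two i.i.d.\ samples are independent of each other and of $\hat v$. For every $\beta>0$, with probability at least $1-\delta$,
\[
\|\tilde v-v_0\|_\nu\le C\Big[\Big(\frac{H^{2+k/\beta_1}\log(2\noff/\delta)}{\noff}\Big)^{\frac{\beta}{2\beta+k}}
+H\sqrt{\frac{\log(2|\Phi|/\delta)}{\non}}+H\eapp\Big],
\]
where $C$ depends only on $M,\beta,k,c_0$.
\end{theorem}

Assumption~\ref{ass:phi} is stronger than the structural assumption of \citet{M}. In exchange, Theorem~\ref{thm:mc} needs no assumed rate for an error model, no variation bound, and no stationary or occupancy coverage. The transition kernel is arbitrary.

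\begin{theorem}[Lower bound, MC]\label{thm:mclower}
Let $\gamma\ge1/2$ and $1\le D\le\non\le\noff$. There is a family with $|\Phi|=2^D$ such that every estimator satisfies
\[
\|\tilde v-v_0\|_\nu\ge c_{\beta,k}\big(\noff^{-\beta/(2\beta+k)}+\sqrt{D/\non}\big)
\]
with probability at least $1/16$ on some problem covered by Theorem~\ref{thm:mc}, with $M=1$, $c_0=1/2$, $\eapp=0$, and $\nu=\rho$. This holds even if whole on-policy episodes are observed.
\end{theorem}

The proof also shows that both samples are needed. Without $\Don$, the worst-case error is constant. Without $\Doff$, it is at least of order $\non^{-\beta/(2\beta+k)}$.

\section{Conclusion}

Bins can supply the stability of Bellman calibration without determining its statistical rate. This gives the minimax rate for calibration along a TD-trained error axis. Given a family of candidate summaries, the large sample can carry the entire nonparametric problem.

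\paragraph{Limitations.}
Our bounds concern new estimators rather than the original GBC iteration, and we have not run experiments. As in \citet{M}, the norm $\|\cdot\|_{\mu_B}$ depends on the bins, and case (V) uses more bins than that paper does. Algorithm~\ref{alg} is not efficient in general, and the convex procedure needs known weights. We do not claim optimal dependence on the coverage coefficients, or on the horizon in the statistical terms.

\appendix

\section{Proofs}\label{app:proofs}

We abbreviate $\mu=\mu_B$ and $\kappa=\kappa_B$. The bin masses of $\mu$ satisfy $\mu Q=\mu$ and $\mu_j\le\kappa^2\rho_j$. Products, powers, and inequalities of vectors are entrywise.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Here $\lesssim$ and $c$ involve only absolute constants. Let $f^\circ$ attain the minimum in the theorem, and note that it is not random. Put $\Gamma_0(f)_j=\E[\xi_f\mid\hat e(S)\in I_j]$. The bias formula for $\widehat T$ gives $\|\Gamma_0(f)-\Gamma(f)\|_\rho\le\eN$ on $\F$. Let $\Lambda_0=\sqrt{B/n}$ in case (a) and $\Lambda_0=1/(np)$ in case (b). We show that each of Eqs.~\eqref{eq:e1}--\eqref{eq:e5} fails with probability at most $\delta/5$, and then argue deterministically.

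\emph{Step 1 (Bin counts).}
Let $\J=\{j:n\rho_j\ge4,\ n_j\ge n\rho_j/2\}$. On $\J$ we have $m_j\ge n\rho_j/6$, so $\|x1_\J\|_\mu\le\sqrt6\,\kappa\|x\|_n$ for all $x$. By Chernoff's bound, a fixed set $\mathcal I$ of bins receives fewer than $n\rho(\mathcal I)/2$ transitions with probability at most $e^{-n\rho(\mathcal I)/8}$. Summing over sets of mass greater than $y$ gives
\[
\Pr\big(\rho\{j:n_j<n\rho_j/2\}>y\big)\le e^{-ny/16}\prod_j(1+e^{-n\rho_j/16})\le\exp(-ny/16+Be^{-np/16}).
\]
Since $B\le1/p$, we have $Be^{-np/16}/n\le16\Lambda_0^2$ in both cases. Bins with $n\rho_j<4$ occur only in case (a) and have total mass at most $4B/n$. Hence
\begin{equation}\label{eq:e1}
\rho(\J^c)\lesssim\Lambda_0^2+\log(5/\delta)/n .
\end{equation}
On this event the same bound holds for $V=n^{-1}\sum_{j:m_j\ge1}1/m_j$. Indeed, $V\le B/n$ always, and in case (b) we have $V\le6B/(n^2p)+\rho(\J^c)/(np)$. Also, Lemma~\ref{lem:bern}, applied to the $n$ variables $\Gamma_0(f^\circ)(S_i)$, gives
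\begin{equation}\label{eq:e2}
\|\Gamma_0(f^\circ)\|_n\le\|\Gamma_0(f^\circ)\|_\rho+2U\sqrt{\log(20/\delta)/n}.
\end{equation}
From now on we condition on the bins of $S_1,\dots,S_n$. The transitions remain independent, and they are identically distributed within each bin.

\emph{Step 2 (First fold).}
Fix $h=f-f'$, and put $d=\Gamma_0(f')-\Gamma_0(f)$ and $L=D(f)+D(f')+\log(5/\delta)$. For $m_j\ge1$, the mean of $\hat d_j$ is $d_j$. Let $X_j$ be the least $x\ge0$ such that
\[
|\hat d_j-d_j|\le2\hat s_j\sqrt{x/m_j}+4Ux/m_j .
\]
The $X_j$ are independent. We have $X_j\le m_j/2$ because $|\hat d_j-d_j|\le2U$, and $\Pr(X_j>x)\le4e^{-x}$ by Lemma~\ref{lem:bern}. With $X_j'=(X_j-\log m_j)_+$,
\[
|\hat d_j-d_j|\le\tau_j+\omega_j,\qquad \omega_j=2U\sqrt{X_j'/m_j}+4UX_j/m_j .
\]
Note that $m_j\omega_j^2\le32U^2Y_j$ for $Y_j=X_j'+X_j^2/m_j$. Since $\Pr(X'_j>x)\le4e^{-x}/m_j$, we have $\E e^{X_j'/2}\le1+4/m_j$. Since $e^y\le1+ye^y$ and $X_j\le m_j/2$,
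\[
\E e^{X_j^2/(2m_j)}\le1+\E[X_j^2e^{X_j/4}]/(2m_j)\le1+c/m_j .
\]
By Cauchy--Schwarz, $\E e^{Y_j/4}\le e^{c/m_j}$. Markov's inequality now gives $\sum_jY_j\le4cnV+4L$ with probability at least $1-e^{-L}$. The numbers $e^{-L}$ sum to at most $\delta/5$ over pairs, so for all pairs simultaneously,
\begin{equation}\label{eq:e3}
\|\omega\|_n^2\lesssim U^2(V+L/n).
\end{equation}
Next, $\|\hat s1_\J\|_\mu^2$ is a sum of independent terms $\mu_jZ_h^2/m_j\in[0,6\kappa^2U^2/n]$, with mean at most $\|s(h)\|_\mu^2$. Bernstein's inequality and the same union bound give, for all pairs,
\begin{equation}\label{eq:e4}
\|\hat s1_\J\|_\mu^2\le2\|s(h)\|_\mu^2+6\kappa^2U^2L/n .
\end{equation}

\emph{Step 3 (Second fold).}
Given fold 1, each $\bar\psi_h$ is fixed and $\|\bar\psi_h\|_n\le1$. By Hoeffding's inequality, $|\langle\bar\psi_h,\widehat\Gamma(f)-\Gamma_0(f)\rangle_n|>y$ has probability at most $2e^{-ny^2/(2U^2)}$. Thus, for all pairs,
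\begin{equation}\label{eq:e5}
|\langle\bar\psi_{f-f'},\widehat\Gamma(f)-\Gamma_0(f)\rangle_n|\le\pen(f)+\pen(f').
\end{equation}
From here on, take the pair $(\tilde f,f^\circ)$, so that $h=\tilde f-f^\circ$. By Eq.~\eqref{eq:e5}, the criterion of Algorithm~\ref{alg} at $f^\circ$ is at most $\|\Gamma_0(f^\circ)\|_n+3\pen(f^\circ)$. At $\tilde f$ it is at least $|\langle\bar\psi_h,\Gamma_0(\tilde f)\rangle_n|+\pen(\tilde f)-2\pen(f^\circ)$. Therefore
\[
|\langle\bar\psi_h,\Gamma_0(\tilde f)\rangle_n|+\pen(\tilde f)\le E:=\|\Gamma_0(f^\circ)\|_n+5\pen(f^\circ).
\]
In particular, $|\langle\bar\psi_h,d\rangle_n|\le2E$ and $U\sqrt{L/n}\le2E$. Eqs.~\eqref{eq:e1} and~\eqref{eq:e3} then give $\|\omega\|_n+U\rho(\J^c)^{1/2}\lesssim E+U\Lambda_0$.

\emph{Step 4 (From the comparison to the residual).}
Where $m_j\ge1$, soft thresholding and $|\hat d_j-d_j|\le\tau_j+\omega_j$ imply
\[
\psi_jd_j\ge\psi_j^2-|\psi_j|\omega_j,\qquad |d_j|\le|\psi_j|+2\tau_j+\omega_j .
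\]
The first inequality gives $\|\psi\|_n\le\langle\bar\psi_h,d\rangle_n+\|\omega\|_n\lesssim E+U\Lambda_0$. Use the second on $\J$, and use $|d_j|\le2U$ elsewhere. This yields
\[
\|d\|_\mu\le c\kappa(E+U\Lambda_0)+2\|\tau1_\J\|_\mu .
\]

\emph{Step 5 (Absorbing the thresholds).}
In case (a), concavity gives $\|\tau\|_n^2\le4U^2(B/n)\log(1+n/B)$, so $\|\tau1_\J\|_\mu\lesssim\kappa\Lambda$. In case (b), $\tau_j\le2t\hat s_j$ on $\J$, where $t^2=6\log(n)/(np)\le1/(128MH^2)$. Stationarity gives $\mu Qh^2=\|h\|_\mu^2$, and so $\|s(h)\|_\mu\le\sqrt M\|h\|_\mu+\kappa\chi$. By Eq.~\eqref{eq:e4},
\[
2\|\tau1_\J\|_\mu\le4t\sqrt{2M}\,\|h\|_\mu+c\kappa(t\chi+E)\le\frac{\|h\|_\mu}{2H}+c\kappa(t\chi+E).
\]
In both cases, $\|d\|_\mu\le\|h\|_\mu/(2H)+c\kappa(E+\Lambda)$. Eqs.~\eqref{eq:res} and~\eqref{eq:stab} give $\|h\|_\mu\le H(\|d\|_\mu+2\kappa\eN)$. Hence $\|h\|_\mu\lesssim\kappa H(E+\Lambda+\eN)$.

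Finally, $E\lesssim\|\Gamma(f^\circ)\|_\rho+\pen(f^\circ)+\eN$ by Eq.~\eqref{eq:e2}, and $\|f^\circ-u\|_\mu\le\kappa H\|\Gamma(f^\circ)\|_\rho$. The decomposition $\tilde v-v_0=h+(f^\circ-u)+(u-e)$ and Eq.~\eqref{eq:stab} finish the proof. \qed

\begin{remark}
\citet{BC} replace C4 by finiteness of
\[
\sqrt{\mathcal C}=(1-\gamma)\textstyle\sum_t\gamma^t\|d(\rho(\Pi_BP_\pi)^t)/d\rho\|_\infty^{1/2}.
\]
Then Eq.~\eqref{eq:stab} holds in $\|\cdot\|_\rho$ with factor $\sqrt{\mathcal C}H$, and $\|s(h)\|_\rho\le\sqrt{M\mathcal C}H\|h\|_\rho+\chi$. The same proof gives Theorem~\ref{thm:oracle} with $(\mu_B,\kappa_B)$ replaced by $(\rho,\sqrt{\mathcal C})$, and with the condition $np\ge768M\mathcal C^2H^4\log n$ in part (b).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\epsilon_n=n^{-\alpha/(2\alpha+1)}$. For every probability vector $\nu$ on the bins, the covering numbers of $\Theta$ satisfy
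\begin{equation}\label{eq:ent}
\log N(\epsilon,\Theta,\|\cdot\|_\nu)\lesssim\epsilon^{-1/\alpha},
\end{equation}
with a constant independent of $B$ and $\nu$. In case (H), this is the supremum-norm entropy bound for H\"older balls. In case (V), it follows from the bound $O(1/\epsilon)$ for bounded monotone functions, since each element of $\Theta$ is a difference of two of them \citep[Theorems~2.7.1 and~2.7.5]{VW}.

We next find $\theta^\circ\in\Theta$ with
\begin{equation}\label{eq:app}
\|e-\theta^\circ\|_\rho\le\eref+O(\epsilon_n).
\end{equation}
In case (H), take $\theta_j^\circ=\theta_e(x_j)$. Since $\theta_e$ is Lipschitz, this adds an error of $O(1/B)$. In case (V), take $\theta_j^\circ=\E\theta_e(X_j)$, where $X_j$ has the law of $\hat e(S)$ given bin $j$. The $X_j$ are ordered, so $\sum_j|\theta^\circ_{j+1}-\theta_j^\circ|\le\CTV$. The oscillations of $\theta_e$ on the bins sum to at most $\CTV$, so $\|\theta_e\circ\hat e-\theta^\circ\|_\rho^2\le\cb\CTV^2/B$. This proves Eq.~\eqref{eq:app}.

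Choose $f\in\F$ within $\epsilon_n$ of $\theta^\circ$. By Eq.~\eqref{eq:res}, $\|\Gamma(f)\|_\rho\le C_P\|e-f\|_\rho$. Moreover, $\|(I-\Pi_B)e\|_\rho\le\|e-f\|_\rho\le\eref+O(\epsilon_n)$. By Eq.~\eqref{eq:ent}, $\pen(f)\lesssim\epsilon_n+\sqrt{\log(2/\delta)/n}$. Finally, $1/(np)\le\cb B/n\lesssim\epsilon_n$. Apply Theorem~\ref{thm:oracle}(b). \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

We may take $n$ large. Every probabilistic assertion below holds with probability $1-O(1/n)$, after a union bound over bins and batches. Let $\bar\gamma=(1+\gamma)/2$ and $T=\lceil2H\log n\rceil$, so that $\bar\gamma^T\le1/n$.

\emph{The estimator.}
Keep each transition with probability $w(A\mid S)/M$. The kept transitions have $S\sim\rho$ and $A\sim\pi$, and every bin receives at least $n/(2M\cb B)$ of them. Condition on these counts. Form independent batches $1,\dots,T,\mathrm I,\mathrm{II},\mathrm{III}$, each with $m\asymp n/(B\log n)$ transitions per bin. Then $m\ge n^{1/4}$. Put $t=\sqrt{\log(n)/m}$. For batch $i$, let $\hat Q_i$ be the empirical transition matrix between bins, and let $\hat\Gamma_i(f)$ contain the bin means of $R+\gamma(\hat v+f)(S')-(\hat v+f)(S)$.
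\begin{enumerate}[itemsep=0pt]
\item Solve $\hat\Gamma_{\mathrm I}(u_0)=0$.
\item Let $K=\sum_{i=1}^T\bar\gamma^{i-1}\hat Q_1\cdots\hat Q_i$. Maximize $\sum_jy_j$ over row vectors $y\in[0,1]^B$ with $yK\le t^{-2}$. Set $\mathcal G=\{j:y_j=1\}$.
\item Project $1_{\mathcal G}\hat\Gamma_{\mathrm{II}}(u_0)$ in $\|\cdot\|_2$ onto $\mathcal X=\{1_{\mathcal G}(I-\gamma\hat Q_1)(\theta-u_0):\theta\in\Theta\}$, obtaining $\tilde x$. Clip its entries to $[-20MHt,20MHt]$, obtaining $z$.
\item Return $\hat v+\tilde f$, where $\tilde f=u_0+(I-\gamma\hat Q_{\mathrm{III}})^{-1}z$.
\end{enumerate}
In case (V), the projection is a convex quadratic program with $O(B)$ variables and constraints.

\emph{Step 1 (Pilot estimate).}
We have $u_0-u=(I-\gamma\hat Q_{\mathrm I})^{-1}\hat\Gamma_{\mathrm I}(u)$. Each entry of $\hat\Gamma_{\mathrm I}(u)$ averages centered variables bounded by $5M$. Hoeffding's inequality gives $\|u_0-u\|_\infty\le10MHt$, and hence $\|\Gamma(u_0)\|_\infty\le20MHt$.

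\emph{Step 2 (The linear program discards little stationary mass).}
Let $\mu^{(i)}=\mu\hat Q_1\cdots\hat Q_i$ and $a_i=(1+1/T)^i\kappa^2\cb/B$. We claim that $\mu^{(i)}Q^l\le a_i$ whenever $i+l\le T$. For $i=0$ this follows from stationarity. Assume it for $i$, and condition on batches $1,\dots,i$. For $l<T-i$, each entry of $\mu^{(i)}\hat Q_{i+1}Q^l$ is a sum of independent terms in $[0,a_i/m]$ with mean at most $a_i$. By Chernoff's bound, it exceeds $a_{i+1}$ with probability at most $e^{-m/(3T^2)}$. A union bound proves the claim.

Thus $\mu K\le c/B$ for a constant $c$, and $y'=B\mu1_{\mathcal G^c}/(ct^2)$ satisfies $y'K\le t^{-2}$. Since $y_j<1$ on $\mathcal G^c$, the vector $(1-\epsilon)y+\epsilon y'$ is feasible for small $\epsilon>0$. Optimality gives $\sum_jy_j'\le\sum_jy_j\le B$, that is, $\mu(\mathcal G^c)\le ct^2$.

\emph{Step 3 (The regression is nearly well specified).}
Let $\Delta=u-\theta^\circ$, with $\theta^\circ$ from Eq.~\eqref{eq:app}, so that $\Delta=\Gamma(\theta^\circ)+\gamma Q\Delta$. Lemma~\ref{lem:bern} gives, for all $i\le T$,
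\[
|(\hat Q_i-Q)\Delta|\le ct(\hat Q_i\Delta^2)^{1/2}+ct^2 .
\]
Put $g=|\Gamma(\theta^\circ)|+ct^2$. Since $ct\le\bar\gamma-\gamma$, we get $|\Delta|\le\bar\gamma(\hat Q_i\Delta^2)^{1/2}+g$. By convexity, $\Delta^2\le\bar\gamma\hat Q_i\Delta^2+2Hg^2$. Applying this for $i=2,\dots,T$ gives $\hat Q_1\Delta^2\le2HKg^2+8M^2/n$. The constraint $1_{\mathcal G}K\le t^{-2}$ then yields
\[
\|1_{\mathcal G}(\hat Q_1-Q)\Delta\|_2\lesssim\|g\|_2+t/\sqrt n+t^2\lesssim\|g\|_2 .
\]
We also have the identity
\[
\Gamma(u_0)-(I-\gamma\hat Q_1)(\theta^\circ-u_0)=\Gamma(\theta^\circ)-\gamma(\hat Q_1-Q)\Delta+\gamma(\hat Q_1-Q)(u-u_0).
\]
Its last term is uniformly $O(t^2)$, by Step~1, independence, and Hoeffding's inequality. Hence the projection $\bar x$ of $1_{\mathcal G}\Gamma(u_0)$ onto $\mathcal X$ satisfies
\[
\|\bar x-1_{\mathcal G}\Gamma(u_0)\|_2\lesssim\|g\|_2\lesssim\eref+\epsilon_n+t^2 .
\]

\emph{Step 4 (Least squares).}
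Condition on all batches other than $\mathrm{II}$. Let $\zeta=\hat\Gamma_{\mathrm{II}}(u_0)-\Gamma(u_0)$ and $N=Bm$. Projection onto a convex set gives $\|\tilde x-\bar x\|_2^2\le\langle\zeta,\tilde x-\bar x\rangle_2$. The process $\langle\zeta,x\rangle_2$ has sub-Gaussian increments of scale $O(\|x-x'\|_2/\sqrt N)$. The set $\mathcal X$ has entropy $O(\epsilon^{-1/\alpha})$, by Eq.~\eqref{eq:ent} with $\nu$ the average of the uniform distribution and its image under $\hat Q_1$. The tail form of Dudley's inequality \citep[Theorem~8.1.6]{Ver} therefore gives, for fixed $r$,
\[
\sup_{x\in\mathcal X,\ \|x-\bar x\|_2\le r}\langle\zeta,x-\bar x\rangle_2\lesssim N^{-1/2}\big(r^{1-1/(2\alpha)}+r\sqrt{\log n}\big).
\]
The supremum is less than $r^2$ when $r$ is a large multiple of $N^{-\alpha/(2\alpha+1)}$. If $\|\tilde x-\bar x\|_2>r$, the point at distance $r$ on the segment from $\bar x$ to $\tilde x$ would contradict this. Thus $\|\tilde x-\bar x\|_2\le r$.

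\emph{Step 5 (Propagation).}
By Step~1, clipping moves no entry of $\tilde x$ away from $1_{\mathcal G}\Gamma(u_0)$. By Steps~1 and~2, $\|1_{\mathcal G^c}\Gamma(u_0)\|_\mu\lesssim t^2$. So $\|z-\Gamma(u_0)\|_\mu\lesssim\eref+\epsilon_n+r+t^2$. Now
\[
\tilde f-u=(I-\gamma Q)^{-1}(z-\Gamma(u_0))+\gamma(I-\gamma\hat Q_{\mathrm{III}})^{-1}(\hat Q_{\mathrm{III}}-Q)(I-\gamma Q)^{-1}z .
\]
The second term is uniformly $O(t^2)$ by Hoeffding's inequality, since $z$ is $O(t)$ and independent of batch $\mathrm{III}$. Apply Eq.~\eqref{eq:stab} to the first term and to $e-u$. The claim follows because $N\asymp n/\log n$ and $t^2\asymp B\log^2(n)/n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1 (Construction for part (i)).}
States are $(x,y,z)\in(-1,1)\times\{\pm1\}^2$, and $\lambda$ denotes the uniform distribution. Let $\hat e=x+y$, which determines $(x,y)$. The reward is $x+y-\eta z$, so $\|\hat e-f^*\|_\rho=\eta$. Divide $(-1,1)$ into $J\ge12n^2$ equal blocks, with $J$ a multiple of $B$. On the four quarters of each block, let $\ell(x)$ equal $(1,-1,-1,1)$ times a sign specific to that block. Then $\ell(x)$ and $x\ell(x)$ integrate to zero on every block. Let $\rho$ have density $1+z\ell(x)/2$ with respect to $\lambda$. Under $\rho$, $\hat e$ is uniform on $(-2,2)$, and each quantile bin is a union of blocks with a single value of $y$.

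Define $H_\varepsilon$ and $a$ by $1/H_\varepsilon=1/H+\gamma\varepsilon$ and $2\gamma a=H\eta+H-H_\varepsilon$. Since $H-H_\varepsilon=\gamma\varepsilon HH_\varepsilon\in[H^2\varepsilon/4,H^2\varepsilon]$, we have $a\le1/6$. Fix $\sigma\in\{\pm1\}$. A transition keeps $z$, sets $y'=-z$ with probability $\varepsilon$, and otherwise keeps $y$. Independently, it draws $x'$ with density
\[
1+\sigma\ell(x')/2+3a\ell(x)x'\in[0,2]
\]
relative to the uniform distribution. If $f$ is a function of $\hat e$ with $|f|\le1$, only the reset of $y$ makes $P_\pi f$ depend on $z$. Hence $\eBE\le\varepsilon$.

\emph{Step 2 (Value function).}
We have $P_\pi x=a\ell$, $P_\pi\ell=\sigma/2$, $P_\pi y=(1-\varepsilon)y-\varepsilon z$, and $P_\pi z=z$. Substitution in the Bellman equation verifies that
\[
v_0=e=x+H_\varepsilon y+\gamma a(\ell(x)-2z)+\sigma\Delta,\qquad
\Delta=\frac{\gamma^2aH}{2}\ge\frac{H^2\eta+H^3\varepsilon}{32}.
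\]
Because $\E_\rho[z\mid x,y]=\ell(x)/2$, we get $\theta_e(\hat e)=x+H_\varepsilon y+\sigma\Delta$. This is increasing in $\hat e$, with total variation $2+2H_\varepsilon\le4H$.

\emph{Step 3 (Coverage).}
Under $\rho P_\pi^t$ with $t\ge1$, the coordinate $z$ is uniform and $x$ has conditional density at most $2$ given $(y,z)$. So $\rho P_\pi^t\le4\lambda\le8\rho$, and $\Cocc\le8$. Starting from any bin, $(x',z')$ has density $1+\sigma\ell(x')/2+3az'x'/2$. The kernel $\Pi_BP_\pi$ therefore depends on the current state only through $y$. The distribution $\rho P_\pi$ has $\lambda$-density
\[
(1+\sigma\ell(x)/2+3azx/2)(1-\varepsilon yz)\in[1/5,3],
\]
and $y$ is uniform under it, as it is under $\rho$. Hence $\rho P_\pi\Pi_BP_\pi=\rho\Pi_BP_\pi=\rho P_\pi$. We may take $\mu_B=\rho P_\pi\le6\rho$, which gives $\kappa_B^2\le6$ and $C_P\le1+\sqrt6$.

\emph{Step 4 (Indistinguishability).}
Draw the block signs independently and uniformly. Apart from factors that involve neither $\sigma$ nor $\ell$, the likelihood is
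\[
\prod_{i=1}^n\big(1+z_i\ell(x_i)/2\big)\big(1+\sigma\ell(x_i')/2+3a\ell(x_i)x_i'\big).
\]
When the $2n$ points $x_i,x_i'$ lie in distinct blocks, its average over the signs is $\prod_i(1+3az_ix_i'/2)$, which does not involve $\sigma$. Two of the points share a block with probability at most $4n^2/J\le1/3$. The two mixtures are thus within total variation $1/3$, and every test of $\sigma$ errs with probability at least $1/3$ on some instance. Since $\int v_0\,d\lambda=\sigma\Delta$, consider the test given by the sign of $\int\tilde v\,d\lambda$. When it errs, $\|\tilde v-v_0\|_{\mu_B}\ge\|\tilde v-v_0\|_\lambda/\sqrt5\ge\Delta/\sqrt5$. This proves (i).

\emph{Step 5 (Part (ii)).}
Let the state $x$ be uniform on $(-1,1)$, and let both $\hat e$ and the reward equal $x$. Fix a nonzero smooth bump that is orthogonal to $1$ and $x$. Let $\varphi_1,\dots,\varphi_J$ be copies of it, rescaled horizontally to lie inside $J=\lceil n^{1/(2\alpha+1)}\rceil$ equal blocks. For $\sigma\in\{0,1\}^J$, put $g=cJ^{-\alpha}\sum_i\sigma_i\varphi_i$, and draw $x'$ with density $1+3g(x)x'$ relative to $\rho$. Then $\rho$ is stationary, $P_\pi x=g$, and $P_\pi g=0$. So $\mu_B=\rho$ and $v_0=x+\gamma g$. Also $\eBE=0$, because $\hat e$ is injective. For small $c$, the variation and H\"older bounds hold. Neighboring data laws have Kullback--Leibler divergence $O(nc^2J^{-2\alpha-1})\le1$. Lemma~\ref{lem:assouad} applies with $\Delta\asymp J^{-\alpha}$. \qed

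\subsection{Proof of Theorem~\ref{thm:mc}}

Every candidate is within $2M$ of $v_0$, so we may assume that $a$ is below a small constant. Put $t^2=J^k\log(2n/\delta)/n$. The definitions give $Ht\lesssim a^\beta$. In particular, $t$ is small and $J^k\le n$.

\emph{Step 1 (Residual of the true value).}
Let $\phi$ and $g$ be as in Assumption~\ref{ass:phi}. A cube $\mathsf C$ has mass $p_{\mathsf C}\ge c_0J^{-k}$. Put $W=w(A\mid S)1\{\phi(S)\in\mathsf C\}$. The variables $W$ and $W[R+\gamma v_0(S')-v_0(S)]$ are bounded, have means $p_{\mathsf C}$ and $0$, and have second moments $O(p_{\mathsf C})$. By Bernstein's inequality, with probability at least $1-\delta/2$, their sample means are within $O(tp_{\mathsf C})$ of these values for every cube. Taking ratios, the objective in Eq.~\eqref{eq:cheb} for $\phi$ is at most $ct+2\eapp$ at $g$. The same bound then holds at $\hat g_\phi$.

\emph{Step 2 (Maximum principle).}
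Let $h=\hat g_\phi-g$. Subtracting the two residuals gives, for every cube,
\[
\big|\widehat\E_{\phi,\mathsf C}[h(\phi(S))-\gamma h(\phi(S'))]\big|\le2ct+4\eapp .
\]
By Lemma~\ref{lem:osc} and the choice of $J$, the oscillation of $h$ on each cube is at most $(\|h\|_\infty+Ma^\beta)/(2H)$. Take the cube in which $|h|$ attains its maximum. The averaging weights are nonnegative and sum to one, so
\[
(1-\gamma)\|h\|_\infty\le\frac{\|h\|_\infty+Ma^\beta}{2H}+2ct+4\eapp .
\]
Hence $\|v_{\phi,\hat g_\phi}-v_0\|_\infty\lesssim a^\beta+H\eapp$.

\emph{Step 3 (Selection).}
Condition on $\Doff$. For a candidate $v$, let $W_v=(G-v(S))^2-(G-v_0(S))^2$. Then $\E W_v=\|v-v_0\|_\nu^2$. Since $|G|\le MH$, we have $|W_v|\lesssim H$ and $\E W_v^2\lesssim H^2\E W_v$. By Bernstein's inequality, with probability at least $1-\delta/2$, the sample mean of every $W_v$ is within $\E W_v/2+O(H^2\log(2|\Phi|/\delta)/\non)$ of $\E W_v$. Therefore
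\[
\|\tilde v-v_0\|_\nu^2\le3\|v_{\phi,\hat g_\phi}-v_0\|_\nu^2+O\big(H^2\log(2|\Phi|/\delta)/\non\big),
\]
and Step~2 completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mclower}}

Take one action, $\hat v=0$, and $\mathcal S=[0,1]^k\sqcup(\{1,\dots,D\}\times\{0,1\})$. Let $\rho$ put half its mass uniformly on the cube and half uniformly on the states $(i,0)$. The origin of the cube is absorbing with reward zero. State $(i,0)$ has reward zero and moves to $(i,1)$. Every other state has a reward in $\{\pm1\}$ and moves to the origin. This reward has mean $g(x)$ at a point $x$ of the cube, where $g(0)=0$. It has mean $\epsilon\sigma_i$ at $(i,1)$, where $\sigma\in\{0,1\}^D$ and $\epsilon=c\sqrt{D/\non}$ for a small $c$.

Let $\phi_\sigma$ be the identity on the cube, with $\phi_\sigma(i,1)=(\epsilon\sigma_i,0,\dots,0)$ and $\phi_\sigma(i,0)=\gamma\phi_\sigma(i,1)$. Put $\Phi=\{\phi_\sigma\}$.

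First fix $g(x)=x_1$ and vary $\sigma$. Then $v_0=g\circ\phi_\sigma$, and the law of $\Doff$ does not depend on $\sigma$. Changing one coordinate of $\sigma$ changes the law of the on-policy episodes by a Kullback--Leibler divergence $O(\non\epsilon^2/D)\le1$. It contributes $\gamma^2\epsilon^2/(2D)$ to the squared distance between value functions. Lemma~\ref{lem:assouad} gives a lower bound of order $\sqrt{D/\non}$.

Next fix $\sigma=0$. Let $g$ range over the sums of subsets of $J^k$ smooth bumps of height $cJ^{-\beta}$, supported inside the cells of a grid of side $1/J$, where $J=\lceil n^{1/(2\beta+k)}\rceil$. Then $v_0=g\circ\phi_0$. Each transition or episode contains at most one reward that depends on $g$, so neighboring laws have divergence $O((\non+n)c^2J^{-2\beta-k})\le1$. Lemma~\ref{lem:assouad} gives a lower bound of order $J^{-\beta}$. The larger of the two bounds proves the claim. \qed

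\section{Auxiliary Results}\label{app:aux}

The three lemmas below are standard. The first is a form of the empirical Bernstein inequality \citep{MP}.

\begin{lemma}\label{lem:bern}
Let $Z_1,\dots,Z_m$ be i.i.d.\ with $|Z|\le U$ and sample mean $\bar Z$. Put $s^2=\E Z^2$ and $\hat s^2=m^{-1}\sum_iZ_i^2$. With probability at least $1-4e^{-x}$,
\[
|\hat s-s|\le2U\sqrt{x/m},\qquad|\bar Z-\E Z|\le2\hat s\sqrt{x/m}+4Ux/m .
\]
\end{lemma}

\begin{proof}
Put $y=U\sqrt{x/m}$. With the stated probability, Bernstein's inequality gives $|\hat s^2-s^2|\le\sqrt2sy+y^2/3$ and $|\bar Z-\E Z|\le s\sqrt{2x/m}+2Ux/(3m)$. The first bound implies $\hat s\le s+y$. It also implies $s\le\hat s+2y$: this is trivial if $s\le2y$, and otherwise follows on dividing by $s$. Substitute this into the second bound.
\end{proof}

\begin{lemma}[Landau--Kolmogorov bound]\label{lem:osc}
There is $c_1=c_1(\beta,k)\ge1$ with the following property. If $\|h\|_{C^\beta}\le2M$ on $[0,1]^k$ and $0<l\le a\le1$, then the oscillation of $h$ on a cube of side $l$ is at most $c_1(l/a)^{\beta_1}(\|h\|_\infty+Ma^\beta)$.
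\end{lemma}

\begin{proof}
For $\beta\le1$ this follows from the H\"older condition. For $\beta>1$, each $x$ lies in a cube of side $a$ inside $[0,1]^k$. On that cube, the Taylor polynomial of $h$ at $x$ of degree $\lceil\beta\rceil-1$ is bounded by $\|h\|_\infty+O(Ma^\beta)$. Rescaling, and using the equivalence of norms on polynomials of this degree, gives $|\nabla h(x)|\lesssim(\|h\|_\infty+Ma^\beta)/a$. Multiply by the diameter $\sqrt k\,l$.
\end{proof}

\begin{lemma}[Assouad]\label{lem:assouad}
Let problems be indexed by $\sigma\in\{0,1\}^D$. Suppose that $\|v_\sigma-v_{\sigma'}\|^2$ is at least $\Delta^2/D$ times the Hamming distance, and that neighboring data laws have Kullback--Leibler divergence at most $1$. Then every estimator has error at least $\Delta/8$ with probability at least $1/16$ for some $\sigma$.
\end{lemma}

\begin{proof}
Round the estimator to the nearest $v_{\hat\sigma}$, which at most doubles its error. By \citet[Theorem~2.12]{Tsy}, the expected Hamming distance between $\hat\sigma$ and $\sigma$ is at least $(D/2)(1-2^{-1/2})\ge D/8$ for some $\sigma$. This distance is at most $D$, so it is at least $D/16$ with probability at least $1/16$.
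\end{proof}

\end{document}
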